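\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ext}{Ext}

\title{Explicit Terminal Embeddings and Stable Recovery of\\ Low-Rank Matrices in Nearly Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\M_r$ be the set of real $n\times n$ matrices of rank at most $r$, and fix $\epsilon\in(0,1)$. We give a deterministic polynomial-time construction of a nonlinear map $f:\R^{n\times n}\to\R^m$ with $m\le nr\cdot 2^{\mathcal O((\log\log n)^4)}$ such that
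$$(1-\epsilon)\|X-Y\|_F\le\|f(X)-f(Y)\|_2\le(1+\epsilon)\|X-Y\|_F$$
for every $X\in\M_r$ and every $Y\in\R^{n\times n}$. Any such map needs $m\ge nr$, so the dimension is optimal up to a factor $n^{o(1)}$ at every rank. In particular, Grassmannians and projective spaces of dimension $d$ have explicit terminal embeddings into $d^{1+o(1)}$ dimensions. We also construct $nr\cdot 2^{\mathcal O((\log\log n)^4)}$ explicit \emph{linear} rank-one measurements from which nuclear norm minimization recovers every matrix of rank $r$, with dimension-free stability in the nuclear norm. To our knowledge, all earlier constructions of comparable size with either guarantee were random.
\end{abstract}

\section{Introduction}

The Johnson-Lindenstrauss lemma \cite{JL} maps a finite subset $S$ of Euclidean space into $\mathcal O(\epsilon^{-2}\log|S|)$ dimensions while changing its distances by factors of at most $1\pm\epsilon$. Elkin, Filtser and Neiman \cite{EFN} considered a stronger requirement. A {\bf terminal embedding} of $S\subset\R^N$ is a map $f:\R^N\to\R^m$ with
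\begin{equation}\label{eq:terminal}
\left|\,\|f(x)-f(y)\|_2^2-\|x-y\|_2^2\,\right|\le\epsilon\|x-y\|_2^2
\qquad\text{for all }x\in S\text{ and }y\in\R^N.
\end{equation}
Following \cite{MMMR}, Narayanan and Nelson \cite{NN} showed that the Johnson-Lindenstrauss dimension still suffices for finite $S$. Iwen and Roach \cite{IR} then treated arbitrary sets, and submanifolds in particular. They obtained $m=\mathcal O(w^2/\epsilon^2)$, where $w$ is the Gaussian width of the unit secants of $S$. See \cite{CIR,BCHI} for further developments.

The embedding of \cite{IR} extends a random matrix. For a finite set such a matrix can be replaced by a deterministic one in time polynomial in the number of points \cite{EIO}. For a $d$-dimensional manifold, however, that method has to be run on a net of size exponential in $d$. This leaves a basic question: can the standard high-dimensional manifolds of data science be embedded \emph{explicitly} in nearly the dimension that random maps achieve?

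In this paper we answer the question for low-rank matrices, and hence for Grassmannians and projective spaces. Our starting point is an observation in \cite[Section 1.1]{IR}: terminal embeddings are necessarily nonlinear, and this lets them give uniform guarantees that linear sketches cannot. In \cite{IR} the map remains linear on the manifold itself. We let it be nonlinear there as well, and use this freedom to remove the randomness.

\subsection{Deterministic Compression of Low-Rank Data}

Write $\M_r:=\{X\in\R^{n\times n}~|~\rank X\le r\}$. This set has dimension $r(2n-r)\ge nr$, so every bi-Lipschitz embedding of it needs at least $nr$ coordinates. A Gaussian linear map with $\mathcal O(nr/\epsilon^2)$ coordinates is nearly isometric on $\M_r$ with high probability, and it permits stable recovery by nuclear norm minimization \cite{RFP,CP}.

Much less is known without randomness. Algebraic constructions give linear maps with $\mathcal O(nr)$ coordinates that are injective on $\M_r$ \cite{FS,Derksen}, but they do not come with dimension-free bounds on the distortion. Foucart \cite[Section 6]{Foucart} notes that no deterministic restricted isometry for $\M_r$ is known in the optimal regime. For the variant with an $\ell_1$ target he describes even $m\asymp n^{a}r^{b}\ll n^2$ as wide open. The corresponding problem for sparse vectors has seen more progress \cite{BGIKS,BDFKK,KM}. Those results do not apply here, since even a rank-one matrix can have $n^2$ nonzero entries.

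Several familiar manifolds lie inside $\M_r$. Identifying a subspace with its orthogonal projection places the Grassmannian of $r$-planes in $\M_r$, with its chordal metric. The case $r=1$ is projective space, which is the signal model of phase retrieval. A terminal embedding of $\M_r$ is also a terminal embedding of each of its subsets. One fixed map therefore preserves the distance from every query matrix to every collection of subspaces or low-rank templates, as required for the compressive nearest neighbor classification studied in \cite{IR}.

\subsection{The Main Results and an Outline of Their Proofs}

Throughout, $C$ denotes an absolute constant that may change from line to line, and $n\ge16$.

\begin{Theorem}[The Main Result]\label{thm:main}
Let $1\le r\le n$ and $\epsilon\in(0,1)$. There is an explicit map $f:\R^{n\times n}\to\R^m$ with
$$m\le nr\,\exp\left(C(\ln\ln n)^4+C\epsilon^{-2}\right)$$
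such that
$$\left|\,\|f(X)-f(Y)\|_2^2-\|X-Y\|_F^2\,\right|\le\epsilon\|X-Y\|_F^2$$
for all $X\in\M_r$ and $Y\in\R^{n\times n}$. Here explicit means that a deterministic algorithm, given $r$, $\epsilon$, $Y$ and $\zeta\in(0,1)$, computes $f(Y)$ to within $\zeta\|Y\|_F$ using ${\rm poly}(n,\log(1/\zeta))$ arithmetic operations, evaluations of elementary functions, and singular value decompositions.
\end{Theorem}

\begin{proof}
See Section~\ref{sec:mainproofs}, and Section~\ref{sec:compute} for the running time.
\end{proof}

The bound is $nr\cdot2^{\mathcal O((\log\log n)^4)}$ whenever $\epsilon\ge(\ln\ln n)^{-2}$. For $r\le n/2$ and fixed $\epsilon$, the Grassmannian of dimension $d=r(n-r)$ is thus embedded into $d^{1+o(1)}$ dimensions. Rectangular matrices are covered by padding with zeros. Complex matrices are covered by their usual real representation, which doubles $n$ and $r$.

The linear part of the construction gives a second result. Let $\|\cdot\|_*$ be the nuclear norm, and let $X_{[r]}$ be a truncation of the singular value decomposition (SVD) of $X$ to its $r$ largest terms. For a tuple $Y=(Y_1,\dots,Y_T)$ of matrices put $\|Y\|_\bullet:=\frac1T\sum_i\|Y_i\|_*$.

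\begin{Theorem}[Explicit Stable Low-Rank Recovery]\label{thm:linear}
Given $1\le r\le n$, one can deterministically construct in time ${\rm poly}(n)$ matrices $G_1,\dots,G_T\in\R^{k\times n}$ with
$$Tk^2\le nr\,\exp\left(C(\ln\ln n)^4\right)$$
such that the linear map $\A(X):=(G_iXG_i^\top)_{i\le T}$ has the following properties.
\begin{enumerate}
\item $\|\A(Z)\|_\bullet\le\|Z\|_*$ for every $Z$, and $\|\A(Z)\|_\bullet\ge\frac78\|Z\|_*$ if $\rank Z\le 8r$.
\item Let $X\in\R^{n\times n}$ be arbitrary and suppose that $\|\A(X)-Y\|_\bullet\le\beta$. If $\widehat X$ minimizes $\|\widehat X\|_*$ subject to $\|\A(\widehat X)-Y\|_\bullet\le\beta$, then
$$\|X-\widehat X\|_*\le4\|X-X_{[r]}\|_*+8\beta.$$
\end{enumerate}
\end{Theorem}

\begin{proof}
See Section~\ref{sec:mainproofs}.
\end{proof}

Each of the $Tk^2$ coordinates of $\A$ is a rank-one measurement $g^\top Xg'$. Theorem~\ref{thm:linear} is a matrix counterpart of the $\ell_1$ guarantees that expander graphs give for sparse vectors \cite{BGIKS}.

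The proof of Theorem~\ref{thm:main} has three main steps. First we construct about $n/r$ matrices $G_i$, each with about $r$ rows, which on average act almost isometrically on any matrix of low rank. We call such a family a flat frame. The construction follows Indyk's embedding of $\ell_2$ into $\ell_1$ \cite{Indyk}, which alternates uncertainty principles with extractors; see also \cite{FHS}. To pass from vectors to matrices we treat the column index as quantum side information, in the spirit of \cite{BCCRR,BFW}, and use the extractors of \cite{DPVR}. No knowledge of quantum information is needed below. This step already yields Theorem~\ref{thm:linear}.

The map $\A$ is far from isometric in the Frobenius norm, because $G_iX$ can have a few very large singular values. The second step removes these by a correction with a \emph{small Lipschitz constant}. It resembles the iterated truncation of Lyubarskii and Vershynin \cite{LV}, but each truncation is replaced by a proximal step \cite{Moreau}, which makes the Lipschitz errors telescope. This handles matrices whose nonzero singular values have comparable sizes. The third step splits a general matrix into such pieces and assigns output coordinates to them adaptively. As in Assouad's theorem \cite{Assouad}, widely separated scales share a block of coordinates.

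Section~\ref{sec:prelim} collects notation and the results that we quote. Section~\ref{sec:technical} carries out the three steps. Section~\ref{sec:mainproofs} deduces the two theorems above, and Section~\ref{sec:compute} explains how to evaluate the embedding.

\section{Notation and Preliminaries}\label{sec:prelim}

Padding with zeros increases $n$ by a factor of at most $4$, so from now on we assume that $n=2^\nu$ is a power of $4$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\|X\|_\op=\sigma_1(X)$. The positive semidefinite order is denoted by $\preceq$. The symbol $\E_i$ denotes the uniform average over a finite index set.

For a tuple $Y=(Y_i)_{i\le T}$ of matrices of equal size we put $\tn{Y}^2:=\E_i\|Y_i\|_F^2$. This is a Euclidean norm, and we identify the space of tuples isometrically with a standard Euclidean space. Products and transposes of tuples are taken index by index. For example, $GZ=(G_iZ)_{i\le T}$.

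\begin{Definition}[Flat Frame]\label{def:flat}
A tuple $G=(G_i)_{i\le T}$ of $k\times n$ matrices is an {\bf $(R,\eta)$-flat frame} if $\E_iG_i^\top G_i=I$ and the following holds. For every matrix $Z$ with $n$ rows and rank at most $R$ there are $W_i\in\R^{k\times n}$ with $\|W_i\|_\op\le1$, each isometric on the column space of $Z$, such that
$$\tn{GZ-WZ}\le\eta\|Z\|_F.$$
\end{Definition}

The first condition says that $\tn{GZ}=\|Z\|_F$ for every $Z$. The matrices $W_i$ may depend on $Z$, and they are used only in the analysis.

\subsection{Singular Value Functions and Slow Spirals}

If $g:\R\to\R$ is odd and $X=\sum_t\sigma_tu_tv_t^\top$ is an SVD, we set $g(X):=\sum_tg(\sigma_t)u_tv_t^\top$. The following fact is standard.

\begin{Lemma}\label{lem:calculus}
Let $(g_j)_j$ be odd functions with $c_1(t-t')^2\le\sum_j(g_j(t)-g_j(t'))^2\le c_2(t-t')^2$ for all $t,t'\in\R$. Then for all $X,X'\in\R^{n\times n}$,
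$$c_1\|X-X'\|_F^2\le\sum_j\|g_j(X)-g_j(X')\|_F^2\le c_2\|X-X'\|_F^2.$$
\end{Lemma}

\begin{proof}
Suppose that $X,X'$ are symmetric, with orthonormal eigenvectors $u_s,u'_t$ and eigenvalues $\alpha_s,\alpha'_t$. Then $\|g(X)-g(X')\|_F^2=\sum_{s,t}(g(\alpha_s)-g(\alpha'_t))^2\langle u_s,u'_t\rangle^2$, and the claim follows by summing over $j$. In general, apply this to the dilations $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Dilation commutes with odd functions.
\end{proof}

Let $\phi(t):=\cos(\pi t/2)$ for $|t|\le1$ and $\phi(t):=0$ otherwise, and define
$$\theta(t):=(\phi(t-j))_{j\in\Z}\in\ell_2(\Z).$$
Each $\theta(t)$ is a unit vector, $\theta$ is $(\pi/2)$-Lipschitz, and $\theta(t)\perp\theta(t')$ when $|t-t'|\ge2$. For unit vectors $u,u'$ and vectors $x,x'$ in a Euclidean space we have
\begin{equation}\label{eq:tensor}
\|x\otimes u-x'\otimes u'\|^2=\|x-x'\|^2+\langle x,x'\rangle\|u-u'\|^2.
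\end{equation}
This gives the usual estimate for a slow logarithmic spiral (compare \cite{MMMR}).

\begin{Lemma}\label{lem:spiral}
Let $\lambda>1$, $\alpha\in\R$, $v\ge\|x\|$ and $v'\ge\|x'\|$. Then
$$\left|\,\|x\otimes\theta(\alpha+\log_\lambda v)-x'\otimes\theta(\alpha+\log_\lambda v')\|^2-\|x-x'\|^2\right|\le\frac{\pi^2(v-v')^2}{4\ln^2\lambda},$$
where a tensor whose first factor vanishes is read as zero.
\end{Lemma}

\begin{proof}
Combine \eqref{eq:tensor} with the inequality $vv'\ln^2(v/v')\le(v-v')^2$.
\end{proof}

\subsection{Results Quoted from the Literature}

We use two classical matrix inequalities. The Powers-St{\o}rmer inequality \cite{PS} states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$. Mirsky's inequality \cite{Bhatia} states that $\sum_t|\sigma_t(A)-\sigma_t(B)|\le\|A-B\|_*$. We also use two explicit constructions. The first comes from Kerdock codes.

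\begin{Theorem}[Real Mutually Unbiased Bases \cite{CCKS}]\label{thm:mub}
If $n$ is a power of $4$ and $J\le n/2$, one can construct in time ${\rm poly}(n)$ orthogonal matrices $O_1,\dots,O_J\in\R^{n\times n}$ such that all entries of $O_aO_{a'}^\top$ are $\pm n^{-1/2}$ whenever $a\ne a'$.
\end{Theorem}

The second is Trevisan's extractor, which De, Portmann, Vidick and Renner proved to be a strong extractor against quantum side information. We state their result in terms of matrices, with slightly weakened parameters.

\begin{Theorem}[{\cite[Section 5.1]{DPVR}}]\label{thm:ext}
There is an absolute constant $C_0$ with the following property. For integers $2\le b\le\nu$ and $\delta\in(0,1/2)$ there is a map $\Ext:\{0,1\}^\nu\times\{0,1\}^d\to\{0,1\}^b$ with $d\le C_0\ln^3(\nu/\delta)$, computable in time ${\rm poly}(\nu/\delta)$, such that the following holds. Let $\rho_x\succeq0$, $x\in\{0,1\}^\nu$, be matrices of any common size with $\sum_x\tr\rho_x=1$. Suppose that some $\Omega$ satisfies $\rho_x\preceq\Omega$ for all $x$ and $\tr\Omega\le2^{-b}(\delta/\nu)^{C_0}$. Then
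\begin{equation}\label{eq:ext}
\E_y\sum_{u\in\{0,1\}^b}\Big\|\sum_{x:\,\Ext(x,y)=u}\rho_x-2^{-b}\sum_x\rho_x\Big\|_*\le2\delta.
\end{equation}
\end{Theorem}

In the language of \cite{DPVR}, the hypothesis on $\Omega$ says that the conditional min-entropy of $x$ is at least $b+C_0\log_2(\nu/\delta)$.

\section{The Main Embedding Results and Their Proofs}\label{sec:technical}

This section proves two technical theorems. The first provides explicit flat frames whose matrices have few more than $R$ rows each, and few more than $n$ rows in total.

\begin{Theorem}\label{thm:frames}
Let $R\ge1$ be an integer and $\eta\in(0,1/2)$. There is an $(R,\eta)$-flat frame $G_1,\dots,G_T\in\R^{k\times n}$ with
$$k\le R\,(\nu/\eta)^C,\qquad Tk\le n\exp\left(C\ln^4(\nu/\eta)\right),\qquad\max_i\|G_i\|_\op\le n.$$
It can be constructed deterministically in time ${\rm poly}(n,T)$.
\end{Theorem}

\begin{proof}
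See Section~\ref{sec:proofframes}.
\end{proof}

The second is a nonlinear restricted isometry for low-rank matrices.

\begin{Theorem}\label{thm:rip}
Let $1\le R\le n$ and $\epsilon\in(0,1)$. There is an explicit map $F:\M_R\to\R^m$ with $m\le nR\exp(C(\ln\ln n)^4+C\epsilon^{-2})$ such that
$$\left|\,\|F(X)-F(X')\|_2^2-\|X-X'\|_F^2\,\right|\le\epsilon\|X-X'\|_F^2\qquad\text{for all }X,X'\in\M_R.$$
\end{Theorem}

\begin{proof}
See Section~\ref{sec:proofrip}, and Section~\ref{sec:compute} for the running time.
\end{proof}

\begin{remark}
The linear map $X\mapsto GXG^\top$ cannot serve as $F$. Since $\E_i\|G_i\|_F^2=n$, there are an index $i$ and a unit vector $u$ with $\|G_iu\|_2^2\ge n/k$. Hence $\tn{Guu^\top G^\top}^2\ge n^2/(Tk^2)$, which is the compression ratio itself.
\end{remark}

\subsection{One Round of Extraction Reduces $n/R$ by a Power}

We begin with an uncertainty principle for matrices. It says that in most of a few unbiased bases, a small change to a low-rank matrix makes all of its rows fit inside one small ellipsoid.

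\begin{Lemma}\label{lem:uncertainty}
Let $O_1,\dots,O_J$ be as in Theorem~\ref{thm:mub}, let $R\le n/2$, and let $Z\in\R^{n\times R}$ have $\|Z\|_F=1$. Let $z_{a,x}\in\R^R$ be row $x$ of $O_aZ$, written as a column vector. There are vectors $\tilde z_{a,x}$ with $\|\tilde z_{a,x}\|_2\le\|z_{a,x}\|_2$ and a matrix $\Omega$ such that
$$\E_a\sum_x\|z_{a,x}-\tilde z_{a,x}\|_2^2\le\frac3{\sqrt J},\qquad\tilde z_{a,x}\tilde z_{a,x}^\top\preceq\Omega\ \text{ for all }a,x,\qquad\tr\Omega\le2\nu J\sqrt{R/n}.$$
\end{Lemma}

\begin{proof}
After an orthogonal change of basis in $\R^R$, the columns of $Z$ are orthogonal with norms $\sigma_1\ge\dots\ge\sigma_R$. For $0\le g\le\log_2R$ let $Z_g$ consist of the columns with index in $[2^g,2^{g+1})$. There are at most $\nu$ such groups. Put $\mu_g:=2^g\sigma_{2^g}^2$ and $\Gamma_g:=Z_gZ_g^\top$. Since the $\sigma_t$ decrease,
$$\sum_g\mu_g\le2,\qquad\tr\Gamma_g\le\mu_g,\qquad\|\Gamma_g\|_F\le2^{-g/2}\mu_g.$$
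Call a row of $O_aZ_g$ heavy if its squared norm exceeds $\tau_g:=J\mu_g/\sqrt{n2^g}$. For each $a$ and $g$ there are at most $\sqrt{n2^g}/J$ heavy rows. We obtain $\tilde z_{a,x}$ from $z_{a,x}$ by setting its $g^{\rm th}$ group of entries to zero whenever row $x$ of $O_aZ_g$ is heavy.

Fix $g$. Let $P_a$ be the orthogonal projection onto the span of the rows of $O_a$ with heavy indices, and let $P:=\E_aP_a$. Unbiasedness gives $\|P_aP_{a'}\|_F\le2^{g/2}/J$ for $a\ne a'$. Separating the terms with $a=a'$ in $P^2$, we get
$$\tr(P^2\Gamma_g)\le\frac{\tr\Gamma_g}{J}+\frac{2^{g/2}}{J}\|\Gamma_g\|_F\le\frac{2\mu_g}{J}.$$
The squared mass removed from group $g$, averaged over $a$, is $\tr(P\Gamma_g)$. By Cauchy-Schwarz this is at most $(\tr\Gamma_g\cdot\tr(P^2\Gamma_g))^{1/2}\le\mu_g\sqrt{2/J}$. Summing over $g$ proves the first claim.

Each group of entries of $\tilde z_{a,x}$ has squared norm at most $\tau_g$. Cauchy-Schwarz over the groups therefore gives $\tilde z_{a,x}\tilde z_{a,x}^\top\preceq\Omega:=\nu\bigoplus_g\tau_gI$, where block $g$ has size at most $2^g$. Finally, $\tr\Omega\le\nu J\sum_g\mu_g\sqrt{2^g/n}\le2\nu J\sqrt{R/n}$.
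\end{proof}

The extractor now sorts the rows into groups that have nearly equal Gram matrices.

\begin{Lemma}\label{lem:round}
There is an absolute constant $C_1$ with the following property. Let $\delta\le1/4$ be a power of $1/4$, and suppose that $n/R\ge(\nu/\delta)^{C_1}$. Then one can construct an $(R,4\sqrt\delta)$-flat frame $G_1,\dots,G_T\in\R^{k\times n}$ in time ${\rm poly}(n,T)$, where $k$ is a power of $4$ and
$$1\le k/R\le(n/R)^{2/3},\qquad Tk\le n\exp\left(C\ln^3(\nu/\delta)\right),\qquad\max_i\|G_i\|_\op\le(n/R)^{1/5}.$$
\end{Lemma}

\begin{proof}
Let $J:=\delta^{-4}$, let $b$ be the largest even integer with $2^b\le(n/R)^{2/5}$, and let $k:=n2^{-b}/\delta$. If $C_1$ is large enough, then $b\ge2$, $J\le n/2$, $R\le n/2$, the stated bounds on $k$ hold, and
\begin{equation}\label{eq:entropy}
3\nu J\sqrt{R/n}\le2^{-b}(\delta/\nu)^{C_0}.
\end{equation}
Index rows by $x\in\{0,1\}^\nu$. For each seed $y$, the fibers of $\Ext(\cdot,y)$ partition the indices into $2^b$ sets. Call a fiber oversized if it has more than $k$ elements. At most $n/k=\delta2^b$ fibers are oversized. Move their excess elements, in lexicographic order, into fibers that have room. This gives a partition $(I_{y,u})_u$ with all $|I_{y,u}|\le k$.

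Let $G_{a,y,u}$ consist of the rows of $2^{b/2}O_a$ indexed by $I_{y,u}$, padded with zero rows to size $k\times n$. Then $\E_uG_{a,y,u}^\top G_{a,y,u}=I$, $\|G_{a,y,u}\|_\op\le2^{b/2}$, and $Tk=nJ2^d/\delta$. It remains to prove flatness. Multiplying $Z$ on the right by an orthogonal matrix, and adding or deleting zero columns, we may assume that $Z\in\R^{n\times R}$. We may also assume that $\|Z\|_F=1$.

Fix $a$ and put $\rho_x:=\tilde z_{a,x}\tilde z_{a,x}^\top$, using Lemma~\ref{lem:uncertainty}. These matrices have total trace at most $1$. Append to each of them the same $1\times1$ diagonal block, of value at most $1/n$, to make the total trace exactly $1$. Append this block to $\Omega$ too. By \eqref{eq:entropy}, Theorem~\ref{thm:ext} applies. Deleting the extra block again shows that \eqref{eq:ext} holds for the $\rho_x$.

Taking traces in \eqref{eq:ext}, the oversized fibers carry total trace at most $\delta+2\delta$ on average over $y$. Moving an index $x$ changes the sum over $u$ in \eqref{eq:ext} by at most $2\tr\rho_x$. So \eqref{eq:ext} holds for the partitions $(I_{y,u})_u$ with $8\delta$ in place of $2\delta$. Moreover, by Cauchy-Schwarz,
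$$\E_a\sum_x\|z_{a,x}z_{a,x}^\top-\tilde z_{a,x}\tilde z_{a,x}^\top\|_*\le2\,\E_a\sum_x\|z_{a,x}\|_2\|z_{a,x}-\tilde z_{a,x}\|_2\le2\sqrt3\,\delta.$$
Replacing each $\tilde z_{a,x}$ by $z_{a,x}$ costs at most twice this amount. Writing $i=(a,y,u)$, we conclude that
\begin{equation}\label{eq:gram}
\E_i\|Z^\top G_i^\top G_iZ-Z^\top Z\|_*\le8\delta+4\sqrt3\,\delta\le16\delta.
\end{equation}

Write $|M|:=(M^\top M)^{1/2}$ and take polar decompositions $Z=U|Z|$ and $G_iZ=U_i|G_iZ|$. The row space of $G_iZ$ lies in that of $Z$, and $k\ge R$. We may therefore choose $U$ and all $U_i$ to be isometric on the row space of $Z$ and zero on its orthogonal complement. Then $W_i:=U_iU^\top$ is a contraction that is isometric on the column space of $Z$, and $G_iZ-W_iZ=U_i(|G_iZ|-|Z|)$. The Powers-St{\o}rmer inequality and \eqref{eq:gram} give $\tn{GZ-WZ}^2\le16\delta$.
\end{proof}

\subsection{Flat Frames Can Be Clipped at a Small Lipschitz Cost}

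In this subsection and the next, $G$ is an $(R,\eta)$-flat frame with $\max_i\|G_i\|_\op\le n$, and
$$K:=3\nu,\qquad\gamma:=2\eta\sqrt\nu.$$
Suppose that $S$ has low rank and $\|S\|_\op\le1$. By flatness, clipping the singular values of each $G_iS$ at $1$ changes $GS$ only a little. However, the amount removed need not vary slowly with $S$. The next lemma obtains a slowly varying correction, at the price of clipping at $K$ instead of $1$.

\begin{Lemma}\label{lem:clip}
There is a decomposition $GS=A(S)+D(S)$, defined for all $S\in\R^{n\times n}$, such that:
\begin{enumerate}
\item $\|A_i(S)\|_\op\le K$ for every $i$, provided that $\|S\|_\op\le1$ and $\rank S\le R$;
\item $\tn{D(S)-D(S')}\le\gamma\|S-S'\|_F$ for all $S,S'$;
\item $\tn{D(S)N}\le\gamma\|SN\|_F$ for all $S$ and all matrices $N$ with $n$ rows.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mathcal K$ be the closed convex set of tuples $(Y_i)_{i\le T}$ of $k\times n$ matrices with all $\|Y_i\|_\op\le1$. The nearest point projection $\Pi$ onto $\mathcal K$ replaces each singular value $\sigma$ of each $Y_i$ by $\min\{\sigma,1\}$. Put $p:=1/(4\eta^2)$ and define
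\begin{equation}\label{eq:prox}
\bar S:=\operatorname*{argmin}_{N\in\R^{n\times n}}\ \|N-S\|_F^2+p\dist(GN,\mathcal K)^2,
\end{equation}
$$Y:=\Pi(G\bar S),\qquad E:=G\bar S-Y,\qquad S^+:=S-\bar S.$$
The objective in \eqref{eq:prox} is differentiable and strongly convex. Its optimality condition is
\begin{equation}\label{eq:opt}
S^+=p\,\E_iG_i^\top E_i.
\end{equation}
We need three properties of this step.

First, let $\Delta$ denote the difference between the values of a quantity at two inputs $S,S'$. Since $\Pi$ is a projection onto a convex set, $\langle\Delta Y,\Delta E\rangle\ge0$. By \eqref{eq:opt},
$\langle\Delta\bar S,\Delta S^+\rangle=p\langle\Delta Y+\Delta E,\Delta E\rangle\ge p\tn{\Delta E}^2$. Hence
\begin{equation}\label{eq:energy}
\|\Delta\bar S\|_F^2+\|\Delta S^+\|_F^2+2p\tn{\Delta E}^2\le\|\Delta S\|_F^2.
\end{equation}

Second, $Y_i$ and $E_i$ share their singular vectors, so $Y_i^\top E_i$ is symmetric and positive semidefinite. By \eqref{eq:opt}, $\bar S^\top S^+=p\,\E_i(Y_i+E_i)^\top E_i\succeq p\,\E_iE_i^\top E_i$. Expanding $S=\bar S+S^+$ gives
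\begin{equation}\label{eq:loewner}
(S^+)^\top S^++2p\,\E_iE_i^\top E_i\preceq S^\top S.
\end{equation}
In particular, passing from $S$ to $S^+$ increases neither the rank nor the operator norm.

Third, suppose that $\|S\|_\op\le1$ and $\rank S\le R$. The tuple $WS$ from Definition~\ref{def:flat} then lies in $\mathcal K$. Comparing $\bar S$ with the competitor $N=S$ in \eqref{eq:prox} gives
\begin{equation}\label{eq:halving}
\|S^+\|_F^2\le p\dist(GS,\mathcal K)^2\le p\eta^2\|S\|_F^2=\tfrac14\|S\|_F^2.
\end{equation}

Now iterate the step $q:=2\nu$ times. Put $S^{(0)}:=S$ and $S^{(t+1)}:=(S^{(t)})^+$, and let $Y^{(t)},E^{(t)}$ be the tuples produced from $S^{(t)}$. Since $G(S^{(t)}-S^{(t+1)})=Y^{(t)}+E^{(t)}$, we have $GS=A(S)+D(S)$ with
$$A(S):=GS^{(q)}+\sum_{t<q}Y^{(t)},\qquad D(S):=\sum_{t<q}E^{(t)}.$$
Under the hypotheses of Property 1, \eqref{eq:halving} applies at every step. So $\|G_iS^{(q)}\|_\op\le n\cdot2^{-q}\sqrt n\le1$, and $\|A_i(S)\|_\op\le q+1\le K$. Telescoping \eqref{eq:energy} and using Cauchy-Schwarz gives
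$$\tn{\Delta D}^2\le q\sum_{t<q}\tn{\Delta E^{(t)}}^2\le\frac q{2p}\|\Delta S\|_F^2=\gamma^2\|\Delta S\|_F^2,$$
which is Property 2. Telescoping \eqref{eq:loewner} gives $2p\sum_{t<q}\tn{E^{(t)}N}^2\le\|SN\|_F^2$, and Property 3 follows in the same way.
\end{proof}

\subsection{Compressing Rows and Columns at a Single Scale}

Call a pair $(B,S)$ of $n\times n$ matrices {\bf admissible} if
$$\|S\|_\op\le1,\qquad\rank S\le R/2,\qquad SS^\top B=B=BS^\top S.$$
For such a pair we define
\begin{equation}\label{eq:H}
L:=A(S)S^\top,\qquad M:=A(S^\top)S,\qquad H(B,S):=LBM^\top.
\end{equation}
Thus $H(B,S)$ is a tuple of $T$ matrices of size $k\times k$. It would equal $GBG^\top$ if the correction $D$ were zero. Unlike the $G_i$, all $L_i$ and $M_i$ have operator norm at most $K$.

\begin{Lemma}\label{lem:single}
Put $\kappa:=16K\gamma=96\eta\nu^{3/2}$. Any two admissible pairs satisfy
$$\big|\,\tn{H(B,S)-H(B',S')}-\|B-B'\|_F\big|\le\kappa\left(\|B-B'\|_F+\|B\|_\op\|S-S'\|_F\right).$$
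\end{Lemma}

\begin{proof}
Let $Z:=B-B'$ and $\omega:=\|Z\|_F+\|B\|_\op\|S-S'\|_F$. Primes mark objects built from $(B',S')$. If the columns of $N$ lie in the column space of $B$, then $N=SS^\top N$. Hence $(G-L)N=D(S)S^\top N$, and Property 3 of Lemma~\ref{lem:clip} gives
\begin{equation}\label{eq:oncolumns}
\tn{(G-L)N}\le\gamma\|N\|_F.
\end{equation}
The same formula for $B$ and for $B'$ shows that
$$GZ-(LB-L'B')=(D(S)-D(S'))S^\top B+D(S')\left((S-S')^\top B+S'^\top Z\right).$$
By Properties 2 and 3, and by the same argument for the transposed pairs,
\begin{equation}\label{eq:oneside}
\tn{GZ-(LB-L'B')}\le2\gamma\omega,\qquad\tn{ZG^\top-(BM^\top-B'M'^\top)}\le2\gamma\omega.
\end{equation}

Let $P$ be the orthogonal projection onto the column space of $B$. Put $Z_1:=PZ$ and $Z_2:=(I-P)Z=-(I-P)B'$. The columns of $Z_1$ lie in the column space of $B$, and the rows of $Z_2$ lie in the row space of $B'$. The block matrices $[Z_1~Z_2]$ and $[Z_1^\top~Z_2^\top]$ have Frobenius norm $\|Z\|_F$ and rank at most $\rank B+\rank B'\le R$. Let $W$ and $V$ be the tuples that Definition~\ref{def:flat} provides for them. Each $W_i$ is isometric on the column space of $Z$, and each $V_i$ on its row space. Therefore
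\begin{equation}\label{eq:ideal}
\tn{WZV^\top}=\|Z\|_F.
\end{equation}
Also, $\tn{(G-W)Z}$ and $\tn{Z(G-V)^\top}$ are at most $\sqrt2\eta\|Z\|_F\le2\gamma\omega$.

Expanding both sides verifies the identity
\begin{align*}
LBM^\top-L'B'M'^\top-WZV^\top={}&L\left(BM^\top-B'M'^\top-ZV^\top\right)+\left(LB-L'B'-WZ\right)M'^\top\\
&-(W-L)Z_1(V-M')^\top-(W-L)Z_2(V-M')^\top.
\end{align*}
By \eqref{eq:oneside}, each of the first two terms has norm at most $4K\gamma\omega$. For the third, flatness and \eqref{eq:oncolumns} give $\tn{(W-L)Z_1}\le(\eta+\gamma)\|Z\|_F\le2\gamma\omega$, while $\|V_i-M_i'\|_\op\le2K$ for every $i$. So its norm is also at most $4K\gamma\omega$. For the fourth, apply \eqref{eq:oncolumns} to the pair $(B'^\top,S'^\top)$. This gives $\tn{Z_2(V-M')^\top}\le2\gamma\omega$, while $\|W_i-L_i\|_\op\le2K$. The four terms total at most $16K\gamma\omega$, and \eqref{eq:ideal} completes the proof.
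\end{proof}

We can now prove the two theorems of this section.

\subsection{Proof of Theorem~\ref{thm:frames}}\label{sec:proofframes}

Flat frames compose. Suppose that $G$ is $(R,\eta_1)$-flat, that $G'$ is $(R,\eta_2)$-flat, and that the products $G'_jG_i$ are defined. Given $Z$, choose $W_i$ for $G$ and $Z$. For each $i$, choose $(W'_{ij})_j$ for $G'$ and $W_iZ$. Then
$$G'_jG_iZ-W'_{ij}W_iZ=G'_j(G_iZ-W_iZ)+(G'_j-W'_{ij})W_iZ,$$
and so $(G'_jG_i)_{i,j}$ is an $(R,\eta_1+\eta_2)$-flat frame.

Let $\delta$ be the largest power of $1/4$ with $4\nu\sqrt\delta\le\eta$. Start from the frame consisting of the identity matrix alone, with $n_0:=n$ rows. As long as $n_t/R\ge(\nu/\delta)^{C_1}$, compose with the frame of Lemma~\ref{lem:round} in dimension $n_t$, and let $n_{t+1}$ be its number of rows. Each round multiplies $\log(n_t/R)$ by at most $2/3$ and divides $n_t$ by at least $4$. There are therefore at most $\min\{\nu,C\ln\nu\}$ rounds, and the final frame is $(R,\eta)$-flat with $k\le R(\nu/\delta)^{C_1}$.

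Each round multiplies the total number of rows by at most $\exp(C\ln^3(\nu/\delta))$, which gives the bound on $Tk$. The operator norms are at most $\prod_t(n_t/R)^{1/5}\le n^{3/5}$. \qed

\subsection{Proof of Theorem~\ref{thm:rip}}\label{sec:proofrip}

Set
$$\epsilon_0:=\frac\epsilon6,\qquad\lambda:=\left\lceil e^{8/\sqrt{\epsilon_0}}\right\rceil,\qquad\eta:=\frac{\epsilon_0}{1000\lambda^2\nu^{3/2}},\qquad Q:=8+\left\lceil\log_2\frac{2^{18}n^3}{\epsilon_0}\right\rceil.$$
We build $F(X)$ in three steps. Primes mark the objects built from a second matrix $X'\in\M_R$, and $\xi:=\|X-X'\|_F$.

\paragraph{Step 1: Splitting by scale and by rank.}
For $j\in\Z$ define three continuous odd functions by their values at $t>0$.
\begin{itemize}
\item $g_j(t):=t\,\phi(\log_\lambda t-j)$. It vanishes outside $(\lambda^{j-1},\lambda^{j+1})$.
\item $s_j(t)$ equals $1$ on $[\lambda^{j-1},\lambda^{j+1}]$, vanishes outside $(\lambda^{j-2},\lambda^{j+2})$, and is affine on the two remaining intervals.
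\item $w_j(t)$ equals $t$ on $[\lambda^{j-2},\lambda^{j+2}]$, vanishes outside $(\lambda^{j-3},\lambda^{j+3})$, and is affine on the two remaining intervals.
\end{itemize}
Put
$$X_j:=g_j(X),\qquad S_j:=s_j(X),\qquad v_j:=\|w_j(X)\|_F,\qquad\varrho_j:=\lambda^{2-j}v_j.$$
The number $\varrho_j^2$ is a continuous substitute for the rank of $X$ at scale $\lambda^j$. Each singular value in $(\lambda^{j-2},\lambda^{j+2})$ contributes at least $1$ to $\varrho_j^2$. Each nonzero singular value contributes at most $\lambda^8$ to at most six of the $\varrho_j^2$. Thus
\begin{equation}\label{eq:ranks}
\rank S_j\le\varrho_j^2,\qquad\sum_j\varrho_j^2\le6\lambda^8R,\qquad\|X_j\|_F\le v_j.
\end{equation}
Each function $\lambda^{j+1}s_j$ is $2\lambda^2$-Lipschitz, and at almost every point at most four of them have nonzero derivative. Each $w_j$ is $2$-Lipschitz, and at almost every point at most six of them have nonzero derivative. Integrating these derivatives and applying Lemma~\ref{lem:calculus} gives
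\begin{equation}\label{eq:windows}
\sum_j\lambda^{2j+2}\|S_j-S_j'\|_F^2\le16\lambda^4\xi^2,\qquad\sum_j(v_j-v_j')^2\le24\xi^2,\qquad|v_j-v_j'|\le2\xi.
\end{equation}

Now define the pieces
$$B_{j\ell}:=\phi(\log_\lambda\varrho_j-\ell)\,X_j\qquad(j,\ell\in\Z),$$
with $B_{j\ell}:=0$ when $X_j=0$. Lemma~\ref{lem:spiral} for scalars, followed by Lemma~\ref{lem:calculus}, shows that $\sum_j\|X_j-X_j'\|_F^2$ differs from $\xi^2$ by at most $\pi^2\xi^2/(4\ln^2\lambda)$. Apply Lemma~\ref{lem:spiral} again to each pair $X_j,X_j'$, with the numbers $v_j,v_j'$, and use \eqref{eq:windows}. We obtain
\begin{equation}\label{eq:step1}
\Big|\sum_{j,\ell}\|B_{j\ell}-B'_{j\ell}\|_F^2-\xi^2\Big|\le\frac{25\pi^2}{4\ln^2\lambda}\xi^2\le\epsilon_0\xi^2.
\end{equation}
At most $2n$ of the $X_j$ are nonzero, so at most $4n$ pieces are nonzero. If $B_{j\ell}\ne0$, then $\varrho_j\ge1$ and
\begin{equation}\label{eq:active}
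\lambda^{\ell-1}<\varrho_j<\lambda^{\ell+1}.
\end{equation}
By \eqref{eq:ranks}, only levels $\ell\ge0$ with $\lambda^{2\ell}\le6\lambda^{10}R$ can occur. There are at most $C\nu$ such levels, and from now on $\ell$ ranges over them.

\paragraph{Step 2: Compressing the pieces.}
For each level $\ell$ take a $(2\lambda^{2\ell+2},\eta)$-flat frame from Theorem~\ref{thm:frames}. The associated map \eqref{eq:H} takes values in a Euclidean space of dimension
$$m_\ell\le n\lambda^{2\ell+2}\,\Xi,\qquad\text{where }\Xi:=\exp\left(C\ln^4(\nu/\eta)\right).$$
If $B_{j\ell}\ne0$, then $(B_{j\ell},S_j)$ is admissible for this frame. This follows from \eqref{eq:ranks} and \eqref{eq:active}, and from the fact that $s_j^2=1$ wherever $g_j\ne0$. In this case put $H_{j\ell}:=H(B_{j\ell},S_j)\in\R^{m_\ell}$. Otherwise put $H_{j\ell}:=0$. Lemma~\ref{lem:single} gives
$$\big|\,\|H_{j\ell}-H'_{j\ell}\|_2-\|B_{j\ell}-B'_{j\ell}\|_F\big|\le\kappa\left(\|B_{j\ell}-B'_{j\ell}\|_F+\lambda^{j+1}\|S_j-S_j'\|_F\right),$$
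where $\kappa\le\epsilon_0/(10\lambda^2)$. If exactly one of the two pieces is nonzero, we get this by comparing its pair $(B,S)$ with the admissible pair $(0,S)$. That comparison also shows that
\begin{equation}\label{eq:crude}
\|H_{j\ell}\|_2\le2\|B_{j\ell}\|_F\le2\sqrt n\,\lambda^{j+1}.
\end{equation}
For each $j$, at most four levels have $B_{j\ell}\ne0$ or $B'_{j\ell}\ne0$, and the other levels contribute no error. By \eqref{eq:windows} and \eqref{eq:step1}, the $\ell_2$-norm of all the errors is therefore at most $\kappa(2\xi+8\lambda^2\xi)\le\epsilon_0\xi$. So $(\sum_{j,\ell}\|H_{j\ell}-H'_{j\ell}\|_2^2)^{1/2}$ is within $2\epsilon_0\xi$ of $\xi$, and
\begin{equation}\label{eq:step2}
\Big|\sum_{j,\ell}\|H_{j\ell}-H'_{j\ell}\|_2^2-\xi^2\Big|\le5\epsilon_0\xi^2.
\end{equation}

\paragraph{Step 3: Packing the scales.}
There are infinitely many scales $j$, but at level $\ell$ only about $R/\lambda^{2\ell}$ of them are in use for a given $X$. We give each one an address by counting, in a continuous way, the larger scales in its residue class modulo $Q$:
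\begin{equation}\label{eq:address}
c_{j\ell}:=4\sum_{t\ge1}\min\left\{1,\ \lambda^{2-2\ell}\varrho_{j+tQ}^2\right\}.
\end{equation}
Define $F(X):=(F_{e\ell}(X))_{e,\ell}$, where $0\le e<Q$ and
\begin{equation}\label{eq:F}
F_{e\ell}(X):=\sum_{j\equiv e\ ({\rm mod}\ Q)}H_{j\ell}\otimes\theta(c_{j\ell}).
\end{equation}
By \eqref{eq:ranks}, $0\le c_{j\ell}\le24\lambda^{10-2\ell}R$. So all the vectors $\theta(c_{j\ell})$ at level $\ell$ are supported in a fixed set of at most $24\lambda^{10-2\ell}R+2\le36\lambda^{10-2\ell}R$ coordinates. Each $F_{e\ell}$ thus has at most $36\lambda^{12}nR\,\Xi$ coordinates. Since $\ln(\nu/\eta)\le C(\ln\nu+\epsilon^{-1/2})$, the total dimension satisfies
$$m\le CQ\nu\lambda^{12}nR\,\Xi\le nR\exp\left(C(\ln\ln n)^4+C\epsilon^{-2}\right).$$

It remains to show that packing barely changes distances. Fix $e$ and $\ell$, drop $\ell$ from the notation, and let $j,j'$ range over the residue class $e$. The function $u\mapsto\min\{1,u^2\}$ is $2$-Lipschitz, and $|\varrho_j-\varrho_j'|\le2\lambda^{2-j}\xi$ by \eqref{eq:windows}. Summing a geometric series gives
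\begin{equation}\label{eq:addresslip}
|c_j-c_j'|\le32\lambda^{3-j-Q}\xi.
\end{equation}
The addresses $c_j$ are nonincreasing in $j$. If $H_j\ne0$, then $c_{j-Q}=c_j+4$ by \eqref{eq:active}. The nonzero summands in \eqref{eq:F} are therefore mutually orthogonal. Together with \eqref{eq:tensor}, this gives
\begin{align}
\|F_{e\ell}(X)-F_{e\ell}(X')\|_2^2-\sum_j\|H_j-H_j'\|_2^2={}&\sum_j\langle H_j,H_j'\rangle\,\|\theta(c_j)-\theta(c_j')\|_2^2\nonumber\\
&-\sum_{j\ne j'}2\langle H_j,H'_{j'}\rangle\,\langle\theta(c_j),\theta(c'_{j'})\rangle.\label{eq:packing}
\end{align}
By \eqref{eq:crude} and \eqref{eq:addresslip}, each term of the first sum on the right has absolute value at most $2^{14}n\lambda^{8-2Q}\xi^2$.

Consider a nonzero term of the second sum. Exchanging $X$ and $X'$ if necessary, we may assume that $j'\le j-Q$. Since $H_j\ne0$ and $|c_j-c'_{j'}|<2$,
$$c'_{j-Q}\le c'_{j'}<c_j+2=c_{j-Q}-2.$$
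Now \eqref{eq:addresslip} at the index $j-Q$ forces $\lambda^j<16\lambda^3\xi$. In other words, two different scales can collide only if $\xi$ is at least comparable to the larger one. By \eqref{eq:crude}, the term has absolute value at most $8n\lambda^{2j+2-Q}\le2^{11}n\lambda^{8-Q}\xi^2$.

Over all $e$ and $\ell$, the right side of \eqref{eq:packing} has at most $(4n)^2$ nonzero terms. Their absolute values sum to at most $2^{18}n^3\lambda^{8-Q}\xi^2\le\epsilon_0\xi^2$. Combining this with \eqref{eq:step2} gives $\left|\|F(X)-F(X')\|_2^2-\xi^2\right|\le6\epsilon_0\xi^2=\epsilon\xi^2$. \qed

\section{The Proofs of Theorems~\ref{thm:main} and~\ref{thm:linear}}\label{sec:mainproofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $R:=r+\lceil64r/\epsilon^2\rceil$. If $R\ge n$, the identity map satisfies the theorem. Otherwise take $F$ from Theorem~\ref{thm:rip}, with $\epsilon/4$ in place of $\epsilon$, and define the outer extension
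\begin{equation}\label{eq:f}
f(Y):=\left(F(Y_{[R]}),\ \|Y-Y_{[R]}\|_F\right).
\end{equation}
Ties in the choice of $Y_{[R]}$ may be broken by any fixed rule.

Fix $X\in\M_r$ and $Y\in\R^{n\times n}$. Put $Y_\perp:=Y-Y_{[R]}$, $a:=\|X-Y_{[R]}\|_F$ and $b:=\|Y_\perp\|_F$. Since $f(X)=(F(X),0)$, the quantity $\|f(X)-f(Y)\|_2^2$ is within $\epsilon a^2/4$ of $a^2+b^2$. On the other hand,
$$\|X-Y\|_F^2=a^2+b^2-2\langle X,Y_\perp\rangle.$$
Let $P$ be the orthogonal projection onto the column space of $Y_{[R]}$. The matrix $(I-P)X=(I-P)(X-Y_{[R]})$ has rank at most $r$ and Frobenius norm at most $a$. The Eckart-Young theorem gives $a^2\ge(R-r)\sigma_R(Y)^2$. Hence
$$|\langle X,Y_\perp\rangle|=|\langle(I-P)X,Y_\perp\rangle|\le\sqrt r\,a\,\sigma_{R+1}(Y)\le\sqrt{\frac r{R-r}}\,a^2\le\frac\epsilon8a^2.$$
So $\|X-Y\|_F^2$ is also within $\epsilon a^2/4$ of $a^2+b^2$. In particular $a^2\le\frac43\|X-Y\|_F^2$, and the two squared distances differ by at most $\epsilon a^2/2\le\epsilon\|X-Y\|_F^2$. The factor $R/r=\mathcal O(\epsilon^{-2})$ is absorbed in the bound on $m$. \qed

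\subsection{Proof of Theorem~\ref{thm:linear}}

Take an $(R,\eta)$-flat frame from Theorem~\ref{thm:frames} with $R:=8r$ and $\eta:=1/16$. It has the required size. (If $n$ was increased by padding, delete the extra columns of the $G_i$. The frame remains flat.)

Every $Z$ factors through its SVD as $Z=Z_1Z_2^\top$, where $\|Z_1\|_F^2=\|Z_2\|_F^2=\|Z\|_*$ and both factors have the same rank as $Z$. Cauchy-Schwarz gives $\|\A(Z)\|_\bullet\le\tn{GZ_1}\cdot\tn{GZ_2}=\|Z\|_*$. If $\rank Z\le R$, let $W$ and $V$ be the tuples that Definition~\ref{def:flat} provides for $Z_1$ and $Z_2$. Then
\begin{equation}\label{eq:nuclear}
\|\A(Z)-WZV^\top\|_\bullet\le\tn{(G-W)Z_1}\cdot\tn{GZ_2}+\tn{WZ_1}\cdot\tn{(G-V)Z_2}\le\tfrac18\|Z\|_*.
\end{equation}
Each $W_iZV_i^\top$ has the same nonzero singular values as $Z$. This proves the first claim.

For the second, let $\|\cdot\|_{(r)}$ be the Ky Fan norm, which is the sum of the $r$ largest singular values. By \eqref{eq:nuclear},
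$$\left|\,\E_i\|G_iZG_i^\top\|_{(r)}-\|Z\|_{(r)}\right|\le\tfrac18\|Z\|_*\qquad\text{whenever }\rank Z\le R.$$
Split the SVD of an arbitrary matrix $N$ into consecutive groups of $R$ terms, so that $N=N_0+N_1+\cdots$. For $t\ge1$ we have $\|N_t\|_{(r)}\le r\|N_t\|_\op\le\frac18\|N_{t-1}\|_*$. The triangle inequality now gives a robust null space property:
\begin{equation}\label{eq:nsp}
\|\A(N)\|_\bullet\ge\E_i\|G_iNG_i^\top\|_{(r)}\ge\|N_0\|_{(r)}-\sum_{t\ge1}\|N_t\|_{(r)}-\tfrac18\|N\|_*\ge\|N\|_{(r)}-\tfrac14\|N\|_*.
\end{equation}

The rest is the standard argument (see, e.g., \cite{OMFH}). Let $N:=X-\widehat X$, so that $\|\A(N)\|_\bullet\le2\beta$. By minimality of $\widehat X$ and Mirsky's inequality,
$$\|X\|_*\ge\|X-N\|_*\ge\left(\|X\|_{(r)}-\|N\|_{(r)}\right)+\left(\|N\|_*-\|N\|_{(r)}-\|X-X_{[r]}\|_*\right).$$
Rearranging and using \eqref{eq:nsp} yields
$$\|N\|_*\le2\|X-X_{[r]}\|_*+2\|N\|_{(r)}\le2\|X-X_{[r]}\|_*+4\beta+\tfrac12\|N\|_*,$$
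which is the stated bound. \qed

\section{Evaluating the Terminal Embedding}\label{sec:compute}

We finish by checking the running time claimed in Theorems~\ref{thm:main} and~\ref{thm:rip}. If the stated bound on $m$ is at least $n^2$, we use the identity map. Otherwise $\lambda$, $1/\eta$, $Q$ and the sizes of all the frames are bounded by a fixed polynomial in $n$. The frames can then be constructed once, in time ${\rm poly}(n)$. A query $Y$ is processed as follows.
\begin{enumerate}
\item Compute an SVD of $Y$. From it form $X:=Y_{[R]}$, the nonzero numbers $\varrho_j$, and the at most $4n$ nonzero pieces $B_{j\ell}$ together with their matrices $S_j$.
\item For each such piece, compute $A(S_j)$ and $A(S_j^\top)$ for the frame of level $\ell$. Each takes $2\nu$ proximal steps \eqref{eq:prox}.
\item Form $H_{j\ell}$ by \eqref{eq:H} and $c_{j\ell}$ by \eqref{eq:address}. Output \eqref{eq:f}, using \eqref{eq:F}.
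\end{enumerate}
Only the proximal step is not given by a finite formula. By \eqref{eq:opt}, $\bar S$ is the fixed point of
$$N\mapsto\frac{S+p\,\E_iG_i^\top\,\Pi(GN)_i}{1+p}.$$
This map is a contraction with ratio $p/(1+p)$, and evaluating it takes $T$ SVDs. So $\mathcal O(p\log(n/\zeta'))$ iterations give $\bar S$ to within $\zeta'$. By \eqref{eq:energy}, both $\bar S$ and $S^+$ are $1$-Lipschitz functions of $S$, and $E$ is a $1$-Lipschitz function of $\bar S$. The resulting error in $A(S)=GS-D(S)$ is therefore $\mathcal O(\nu^2\zeta')$. By \eqref{eq:H} and \eqref{eq:F}, the error in $f(Y)$ is at most ${\rm poly}(n)\,\zeta'\|Y\|_F$. Taking $\zeta'=\zeta/{\rm poly}(n)$ proves the claim.

\begin{remark}
The results are asymptotic, and we make no claim about performance at practical sizes. For fixed $\epsilon$, the passage from flat frames to $F$ costs only a factor $\mathcal O(\log^2n)$ in dimension. The factor $2^{\mathcal O((\log\log n)^4)}$ comes from Theorem~\ref{thm:frames}, and a loss of the same type appears in the embedding of $\ell_2$ into $\ell_1$ in \cite{Indyk}. We do not know how to remove it, or how to make the dependence on $1/\epsilon$ polynomial. Our results also leave open the construction of an explicit \emph{linear} map of this size that is nearly isometric on $\M_r$ in the Frobenius norm.
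\end{remark}

\end{document}
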